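\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Pk}{\mathsf{P}_k}

\title{On the Passage from Top-$k$ Calibration to Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers judged by their top-$k$ error are usually trained with a surrogate loss.
Yang and Koyejo proved that this is consistent whenever the surrogate is nonnegative and
top-$k$ calibrated, with no assumption of continuity or convexity. We give a short, direct
proof. Near any label distribution, one fixed score vector beats every score vector with
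large top-$k$ regret. Overwriting a predictor with that vector bounds the probability of
such regret, and finitely many neighborhoods cover the simplex. The proof needs no
continuity of the optimal conditional risk, no measurable selection and no limit theorem
for integrals. It also gives a regret bound that is uniform over data distributions and
tie-breaking rules.
\end{abstract}

\section{Introduction}

Suppose a classifier may list $k$ of $M$ classes and is penalized only when the true class
is missing from its list. This penalty is the top-$k$ error. In practice the list consists
of the $k$ largest coordinates of a score vector, and the scores are fitted by minimizing a
surrogate loss. The surrogate is \emph{consistent} if bringing its risk to the optimum also
brings the top-$k$ risk to the optimum.

The main theorem of \citet[Theorem~1]{YK} says that a nonnegative surrogate is consistent
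if it is \emph{top-$k$ calibrated}. Calibration concerns one label distribution at a time,
whereas the risk averages over infinitely many. Earlier proofs bridge the two by comparing
a predictor with the optimum at every input, so they must first establish properties of
that optimum. We compare the predictor only with finitely many modifications of itself.

\paragraph{Main Contributions.}
The theorem is known, and the contribution is its proof.
\begin{itemize}
\item We prove the theorem under its original hypotheses, using one mixture inequality,
a finite cover of the simplex and a union bound. No result from the calibration literature
is invoked.
\item The same lines show that the excess top-$k$ risk is at most $\epsilon$ plus
$C_\epsilon$ times the excess surrogate risk, where $C_\epsilon$ does not depend on the
distribution. The uniform form of the theorem therefore needs no further argument.
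\end{itemize}
For completeness we also prove the easy converse.

\subsection{Notation}

Fix integers $1\le k<M$; for $k=M$ the error is identically zero. Let
$[M]=\{1,\dots,M\}$ and let $\Delta_M$ be the probability simplex in $\R^M$. We write
$v_{[1]}\ge\dots\ge v_{[M]}$ for the sorted entries of a vector $v$, and
$p(J)=\sum_{m\in J}p_m$ for $p\in\Delta_M$ and $J\subseteq[M]$. The random pair $(X,Y)$
takes values in $\cX\times[M]$, where $\cX$ is any nonempty measurable space, and
$\eta(x)\in\Delta_M$ is the law of $Y$ given $X=x$.

A \emph{predictor} is a measurable map $f:\cX\to\R^M$. For a loss
$\ell:\R^M\times[M]\to[0,\infty)$, the conditional risk, risk and optimal risk are
\[
L_\ell(s,p)=\sum_{y=1}^M p_y\,\ell(s,y),\qquad
L_\ell(f)=\E\,L_\ell(f(X),\eta(X)),\qquad
L_\ell^*=\inf_f L_\ell(f).
\]
Losses and selectors are taken to be measurable, so that risks are defined. Constant
predictors have finite risk, so $L_\ell^*<\infty$.

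\subsection{Related Work}

There are two established routes from calibration to consistency. The \emph{uniform route}
first makes calibration uniform over the simplex and then integrates. For multiclass
problems it goes back to \citet{Zhang} and \citet{TB}. Versions for general discrete
targets are given by \citet[Theorem~3]{RA} and, for continuous surrogates, by \citet{CUG}
and \citet[Theorem~1]{DMJ}. \citet{YK} follow this route. The \emph{pointwise route} of
\citet[Theorems~2.8 and~3.3]{Steinwart} fixes the data distribution and dispenses with
uniformity. It gives the simplest earlier proof we know. Section~\ref{sec:compare} compares
both routes with ours.

Closest in spirit to our argument is that of \citet{FW}, who obtain a linear regret bound
from calibration at finitely many label distributions. Their finite set comes from the
polyhedral structure of the surrogate, which is not available here. The devices we combine
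are classical. The neighborhoods are the contamination neighborhoods of \citet{Huber}, and
the finite cover is in the manner of \citet{Wald}. Overwriting a function on a measurable
set is the decomposability used for integral functionals by \citet{Rock68}. \citet{YK}
also combine nonnegativity of the loss with coordinatewise lower bounds on nearby
distributions, within their subsequence argument.

\section{Top-$k$ consistency}

The definitions in this section are those of \citet{YK}.

\begin{definition}[Top-$k$ error]
A \emph{selector} $r_k$ assigns to each $s\in\R^M$ a set $r_k(s)\subset[M]$ of size $k$
such that $s_i\ge s_j$ whenever $i\in r_k(s)$ and $j\notin r_k(s)$. The top-$k$ error is
$\err_k(s,y)=\mathbf 1[y\notin r_k(s)]$.
\end{definition}

\subsection{Bayes Optimality}

Since $L_{\err_k}(s,p)=1-p(r_k(s))$, the conditional top-$k$ regret of $s$ is
\[
R(s,p)=\max_{|J|=k}\,p(J)-p(r_k(s)).
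\]
It lies in $[0,1]$, and it is convex in $p$ because it is a maximum of linear functions.
No score vector has conditional error below $1-\max_{|J|=k}p(J)$, so every predictor $f$
satisfies
\begin{equation}\label{eq:regret}
L_{\err_k}(f)-L_{\err_k}^*\le \E\,R(f(X),\eta(X)).
\end{equation}

\begin{definition}[Top-$k$ preserving property]
We write $\Pk(s,p)$, and call $s$ \emph{top-$k$ preserving} for $p$, if every $m\in[M]$
satisfies
\[
p_m>p_{[k+1]}\implies s_m>s_{[k+1]}
\qquad\text{and}\qquad
p_m<p_{[k]}\implies s_m<s_{[k]}.
\]
\end{definition}

We need one direction of Proposition~1 of \citet{YK}, which we reprove.

\begin{proposition}\label{prop:opt}
If $\Pk(s,p)$, then $R(s,p)=0$ for every selector.
\end{proposition}
\begin{proof}
Let $i\in r_k(s)$ and $j\notin r_k(s)$. Then $s_i\ge s_{[k]}$ and $s_j\le s_{[k+1]}$, so
the contrapositives of the two implications give $p_i\ge p_{[k]}\ge p_{[k+1]}\ge p_j$.
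Hence $r_k(s)$ has maximal mass.
\end{proof}

\subsection{Top-$k$ calibration}

\begin{definition}[Top-$k$ calibration]
A loss $\psi$ is \emph{top-$k$ calibrated} if every $p\in\Delta_M$ satisfies
\[
\inf_{s:\,\neg\Pk(s,p)}L_\psi(s,p)>\inf_{t\in\R^M}L_\psi(t,p),
\]
where $\inf\emptyset=\infty$.
\end{definition}

Equivalently, for each $p$ there are $t_p\in\R^M$ and $\gamma_p>0$ such that
\begin{equation}\label{eq:cal}
L_\psi(s,p)-L_\psi(t_p,p)\ge\gamma_p\qquad\text{whenever }\neg\Pk(s,p).
\end{equation}
The vector $t_p$ need not be a minimizer. Any vector whose conditional risk is below the
left-hand infimum will do.

\subsection{Obtaining consistency}

\begin{theorem}\label{thm:main}
Let $\psi:\R^M\times[M]\to[0,\infty)$ be top-$k$ calibrated. For each $\epsilon\in(0,1)$
there is a constant $C_\epsilon\in(0,\infty)$ such that, for every distribution of $(X,Y)$,
every selector and every predictor $f$,
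\begin{equation}\label{eq:main}
L_{\err_k}(f)-L_{\err_k}^*\le\epsilon+C_\epsilon\bigl(L_\psi(f)-L_\psi^*\bigr).
\end{equation}
In particular, $\psi$ is top-$k$ consistent: every sequence of predictors satisfies
\[
L_\psi(f^{(n)})\to L_\psi^*\implies L_{\err_k}(f^{(n)})\to L_{\err_k}^*.
\]
\end{theorem}

\begin{proof}
For each $p\in\Delta_M$, take $t_p,\gamma_p$ as in \eqref{eq:cal} and choose
$\lambda=\lambda_p\in(0,\epsilon]$ so small that
\[
\delta_p:=(1-\lambda)\gamma_p-\lambda\max_y\psi(t_p,y)>0.
\]
The set
\[
U_p:=\{(1-\lambda)p+\lambda u: u\in\Delta_M\}
=\{q\in\Delta_M: q_y\ge(1-\lambda)p_y\text{ for all }y\}
\]
is a neighborhood of $p$ in $\Delta_M$, since each constraint is strict at $p$ when
$p_y>0$ and vacuous when $p_y=0$. By compactness, there is a finite set $F$ such that the
$U_p$ with $p\in F$ cover $\Delta_M$.

Suppose $q=(1-\lambda)p+\lambda u\in U_p$ and $R(s,q)>\epsilon$. Then $\neg\Pk(s,p)$, since
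otherwise convexity and Proposition~\ref{prop:opt} would give
$R(s,q)\le\lambda R(s,u)\le\epsilon$. By linearity, \eqref{eq:cal} and $L_\psi(s,u)\ge0$,
\begin{equation}\label{eq:local}
L_\psi(s,q)-L_\psi(t_p,q)\ge(1-\lambda)\gamma_p-\lambda L_\psi(t_p,u)\ge\delta_p.
\end{equation}

Now let $f$ be a predictor. We may assume $L_\psi(f)<\infty$. Let $f_p$ equal $t_p$ on the
measurable set
\[
A_p:=\{x:\eta(x)\in U_p,\ R(f(x),\eta(x))>\epsilon\}
\]
and equal $f$ elsewhere. By \eqref{eq:local},
\[
L_\psi^*\le L_\psi(f_p)\le L_\psi(f)-\delta_p\Pr(X\in A_p).
\]
The regret $R(f(x),\eta(x))$ is at most $1$ everywhere and at most $\epsilon$ outside
$\bigcup_{p\in F}A_p$. Hence
\[
\E\,R(f(X),\eta(X))\le\epsilon+\sum_{p\in F}\Pr(X\in A_p)
\le\epsilon+\sum_{p\in F}\frac{L_\psi(f)-L_\psi^*}{\delta_p}.
\]
With \eqref{eq:regret}, this proves \eqref{eq:main} for $C_\epsilon=\sum_{p\in F}1/\delta_p$,
which depends only on $\psi$, $k$ and $\epsilon$. For consistency, apply \eqref{eq:main} to
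$f^{(n)}$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

The customary form of the regret bound,
$L_{\err_k}(f)-L_{\err_k}^*\le\Gamma(L_\psi(f)-L_\psi^*)$, follows on setting
$\Gamma(z)=\inf_{0<\epsilon<1}(\epsilon+C_\epsilon z)$. This function is concave,
nondecreasing and continuous at $0$, with $\Gamma(0)=0$. Adding a constant to $\psi$ changes
neither calibration nor excess risk, so the theorem holds for all losses that are bounded
below.

\section{Calibration is necessary}

The converse, also noted by \citet{YK}, follows from the usual argument with a constant
label distribution. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
If a nonnegative loss $\psi$ is top-$k$ consistent for every distribution and every
selector, then it is top-$k$ calibrated.
\end{proposition}
\begin{proof}
Suppose calibration fails at $p$. Then there are vectors $s^{(n)}$ with
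$\neg\Pk(s^{(n)},p)$ and $L_\psi(s^{(n)},p)\to\inf_tL_\psi(t,p)$. Let $Y\sim p$ be
independent of $X$. The constant predictors $f^{(n)}\equiv s^{(n)}$ satisfy
$L_\psi(f^{(n)})\to L_\psi^*$, and their excess top-$k$ risk is $R(s^{(n)},p)$.

Let $r_k$ break ties in favor of smaller $p_m$, and then of smaller index. Among the sets
that a selector could return, it returns one of least mass. If $\neg\Pk(s,p)$, some $m$
falls into one of two cases.
\begin{itemize}
\item $p_m>p_{[k+1]}$ and $s_m\le s_{[k+1]}$. A selector can omit $m$, but every $k$-set of
maximal mass contains it.
\item $p_m<p_{[k]}$ and $s_m\ge s_{[k]}$. A selector can include $m$, but no $k$-set of
maximal mass contains it.
\end{itemize}
In both cases $R(s,p)>0$ for our selector. Since $R(\cdot,p)$ takes finitely many values,
$R(s^{(n)},p)$ stays bounded away from zero, and consistency fails.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:compare}

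Both earlier routes work with the optimal conditional risk $H(p)=\inf_sL_\psi(s,p)$. They
connect it to the optimal risk through the identity
\begin{equation}\label{eq:interchange}
L_\psi^*=\E\,H(\eta(X)).
\end{equation}
This identity is often left implicit. The direction they need is $\le$, which requires a
measurable choice of near-minimizers at all inputs. With finitely many labels, the choice
can be made from a countable dense set of loss vectors.

On the uniform route, \citet{YK} first prove that $H$ is continuous, using Theorem~10.2 of
\citet{Rock70}. They next argue by contradiction along a sequence of score vectors and
label distributions, transferring near-optimality to the limiting distribution. Finally
they apply Corollary~26 of \citet{Zhang}, which rests on a convex minorant of the
calibration function and Jensen's inequality.

The pointwise route, in the shortest form we know, uses \eqref{eq:interchange} to see that
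the conditional surrogate regret tends to zero in $L^1$. Every subsequence then has a
further subsequence along which it tends to zero almost surely, and calibration and
dominated convergence finish the proof. This argument is also brief, but it does not give
a distribution-free bound.

\begin{table}[ht]
\centering
\caption{What each proof uses, and what it gives.}\label{tab:compare}
\medskip
\small
\begin{tabular}{lccc}
\toprule
 & Uniform route & Pointwise route & Theorem~\ref{thm:main}\\
\midrule
Continuity of $H$ & Yes & No & No\\
Measurable selection, for \eqref{eq:interchange} & Yes & Yes & No\\
Convex minorant and Jensen & Yes & No & No\\
Limit theorems for integrals & No & Yes & No\\
Compactness of $\Delta_M$ & Yes & No & Yes\\
\midrule
Gives a distribution-free bound & Yes & No & Yes\\
\bottomrule
\end{tabular}
\end{table}

Our proof never introduces $H$. It uses $L_\psi^*$ only as a lower bound on the risks of
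the finitely many predictors $f_p$. Of the tools in Table~\ref{tab:compare} it keeps only
compactness, and it reaches the stronger of the two conclusions.

\section{Conclusion}

Top-$k$ calibration implies consistency because a predictor with large top-$k$ regret can
be improved, in surrogate risk, by overwriting it with one of finitely many fixed score
vectors. The argument uses little about the top-$k$ error: its conditional regret is
bounded, convex in the label distribution, and zero on preserving scores. It therefore
applies to any finite loss matrix scaled to $[0,1]$, including class-weighted top-$k$
errors, when calibration is defined with $R(s,p)>0$ in place of $\neg\Pk(s,p)$.

The constant $C_\epsilon$ comes from a finite cover and is not explicit. Rates for
particular surrogates still require estimates of their calibration gaps.

\begin{thebibliography}{99}

\bibitem[Calauz\`enes et~al.(2013)]{CUG}
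C.~Calauz\`enes, N.~Usunier and P.~Gallinari.
Calibration and regret bounds for order-preserving surrogate losses in learning to rank.
\emph{Machine Learning}, 93:227--260, 2013.

\bibitem[Duchi et~al.(2013)]{DMJ}
J.~C. Duchi, L.~Mackey and M.~I. Jordan.
The asymptotics of ranking algorithms.
\emph{Annals of Statistics}, 41(5):2292--2323, 2013.

\bibitem[Frongillo and Waggoner(2021)]{FW}
R.~Frongillo and B.~Waggoner.
Surrogate regret bounds for polyhedral losses.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.14031.

\bibitem[Huber(1964)]{Huber}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35:73--101, 1964.

\bibitem[Ramaswamy and Agarwal(2016)]{RA}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1408.2764.

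\bibitem[Rockafellar(1968)]{Rock68}
R.~T. Rockafellar.
Integrals which are convex functionals.
\emph{Pacific Journal of Mathematics}, 24:525--539, 1968.

\bibitem[Rockafellar(1970)]{Rock70}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Steinwart(2007)]{Steinwart}
I.~Steinwart.
How to compare different loss functions and their risks.
\emph{Constructive Approximation}, 26:225--287, 2007.

\bibitem[Tewari and Bartlett(2007)]{TB}
A.~Tewari and P.~L. Bartlett.
On the consistency of multiclass classification methods.
\emph{Journal of Machine Learning Research}, 8:1007--1025, 2007.

\bibitem[Wald(1949)]{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20:595--601, 1949.

\bibitem[Yang and Koyejo(2020)]{YK}
F.~Yang and S.~Koyejo.
On the consistency of top-$k$ surrogate losses.
In \emph{International Conference on Machine Learning}, 2020. arXiv:1901.11141.

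\bibitem[Zhang(2004)]{Zhang}
T.~Zhang.
Statistical analysis of some multi-category large margin classification methods.
\emph{Journal of Machine Learning Research}, 5:1225--1251, 2004.

\end{thebibliography}
\end{document}
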